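# The Values of the Moment Bound of a Polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract.** The moment bound $\bar f^{\rm sos}$ of a polynomial $f$ is the infimum of $L(f)$ over the normalized linear functionals $L$ which are non-negative on the quadratic module of the constraints. We determine its finite values for rational data: they are exactly the real numbers whose lower Dedekind cut is $\Pi^1_1$. All of them occur for one fixed inequality in a large number of variables, and also for four fixed inequalities defining a stably compact set. The same construction shows that no countable ordinal bounds the number of sequential closures needed to close a finitely generated preordering.

In [7] Marshall compares three lower bounds $f^*\ge\bar f^{\rm sos}\ge f^{\rm sos}$ for a polynomial on a basic closed semialgebraic set. Suppose the data are rational and the bounds are finite. Then $f^*$ is an algebraic number, by Tarski's theorem. The bound $f^{\rm sos}$ is the limit of Lasserre's semidefinite programs [6]. One might expect the dual programs, which are truncations of the problem defining $\bar f^{\rm sos}$, to converge to $\bar f^{\rm sos}$. By [7, Corollary 3.4] they too converge to $f^{\rm sos}$. The middle bound is thus left without an algorithm, and we ask what sort of number it is.

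The answer is that it can be any number which the logical form of its definition allows. It can be $\pi$, and it need not be the limit of any computable sequence. This remains true under the assumption of stable compactness introduced in [7].

The closest earlier work concerns the closure of a quadratic module. Netzer [9] found a finitely generated preordering whose sequential closure is not closed. Cimprič, Marshall and Netzer [4] describe the closure in many cases. They ask when the iterated sequential closures terminate, and give convex cones requiring any finite number of steps. Our construction uses two known sources of difficulty for sums of squares: components meeting at non-real points, as in Plaumann [10], and hermitian squares, as in Putinar and Scheiderer [11]. The passage to compact sets adapts an example of Jacobi and Prestel [5].

In Section 1 we state the main result. In Section 2 we express the existence of arbitrarily large solutions of a Diophantine system by an estimate for Laurent polynomials. In Section 3 we build this estimate into a preordering. The main result is proved in Section 4, and sequential closures are treated in Section 5.

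## 1 The Three Lower Bounds

For a finite subset $S$ of $\mathbb R[\underline x]=\mathbb R[x_1,\dots,x_n]$, let $K_S$ be the set where all members of $S$ are non-negative, and let $M_S$ be the quadratic module generated by $S$. A *state* of a quadratic module $T$ is a linear functional $L$ with $L(1)=1$ and $L(T)\ge0$. The three bounds are
$$f^*=\inf_{K_S}f,\qquad \bar f^{\rm sos}=\inf\{L(f)\mid L\text{ a state of }M_S\},\qquad f^{\rm sos}=\sup\{\lambda\mid f-\lambda\in M_S\}.$$
The closure $\overline T$ of $T$ in the finest locally convex topology consists of the elements on which all states are non-negative.

The set $K_S$ is *stably compact* if compactness survives all small changes in the coefficients of $S$. By [7, Theorem 5.1], this holds if and only if at each point of the unit sphere some member of $S$ has negative leading form.

We use standard facts of recursion theory from [12]. A set of integers or rationals is $\Pi^1_1$ if it is defined by a universal quantifier over sequences of integers followed by an arithmetical condition. This class is closed under quantification over integers. Complements of $\Pi^1_1$ sets are called $\Sigma^1_1$, and sets in both classes are *hyperarithmetical*. Call $\beta\in\mathbb R$ a *lower $\Pi^1_1$ number* if $\{\lambda\in\mathbb Q\mid\lambda<\beta\}$ is $\Pi^1_1$.

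**Proposition 1.1** *If $f$ and $S$ have rational coefficients and $\bar f^{\rm sos}$ is finite, then $\bar f^{\rm sos}$ is a lower $\Pi^1_1$ number.*

**Proof** A state is a sequence of real moments satisfying $L(1)=1$ and $L(ga^2)\ge0$ for all $g\in S\cup\{1\}$ and $a\in\mathbb Q[\underline x]$. This is an arithmetical condition on the sequence. Now $\lambda<\bar f^{\rm sos}$ means that, for some rational $\lambda'>\lambda$, every such sequence has $L(f)\ge\lambda'$. ∎

Our main result is the converse.

**Theorem 1.2** *There is a finite set $S$ of rational polynomials, with $K_S$ having non-empty interior, such that every lower $\Pi^1_1$ number equals $\bar f^{\rm sos}$ for some rational $f$ with $f^{\rm sos}>-\infty$. One can require either of the following:*

(1) *$S$ has one element.*

(2) *$S$ has four elements and $K_S$ is stably compact.*

We need two theorems of Schmüdgen. The second is stated in the form obtained by repeated use of [4, Proposition 2.5 and Theorem 2.8].

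**Theorem 1.3** [13] [14] *Let $T$ be a finitely generated preordering in a finitely generated $\mathbb R$-algebra $A$, and let $K$ be the set of real points at which $T$ is non-negative.*

(1) *If $K$ is compact, every linear functional non-negative on $T$ is given by a positive measure on $K$.*

(2) *If $a_1,\dots,a_k\in A$ are bounded on $K$ and $f\in A$, then the infimum of $L(f)$ over the states of $T$ is unchanged if one uses only the states which vanish on some ideal $(a_1-\eta_1,\dots,a_k-\eta_k)$, $\eta\in\mathbb R^k$.*

## 2 Integers and Polynomial Hulls

By a *list* we mean a recursively enumerable set of pairs $(l,D)$, where the *label* $l$ is a positive integer and $D\subseteq[0,1]^3$ is a closed box with rational vertices. In Sections 2 and 3 we fix a list. Let $G$ be the set of points which lie in boxes with arbitrarily large labels.

**Lemma 2.1** *There are finitely many polynomials $Q_j\in\mathbb Z[\nu_1,\dots,\nu_m,y_1,y_2,y_3]$ with the following properties. The system $Q_j(\nu,\eta)\ge0$ implies $\nu_k\ge\nu_1$ for all $k$. A point $\eta\in[0,1]^3$ lies in $G$ if and only if this system has solutions in positive integers with $\nu_1$ arbitrarily large.*

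**Proof** Describe a box by inequalities $a_k\le dy_k\le b_k$, with $a_k,b_k,d\in\mathbb N$ and $d>0$. By the Davis–Putnam–Robinson–Matiyasevich theorem [8], there is an integer polynomial $P$ such that $(l,a,b,d)$ describes a member of the list if and only if $P(l,a,b,d,v)=0$ for some tuple $v$ of natural numbers. Substitute $\nu_1$ for $l$, and $\nu_2-\nu_1,\dots,\nu_m-\nu_1$ for the remaining integer variables. Take the inequalities $\pm P\ge0$, the inequalities $\nu_k\ge\nu_1$, and those of the box. ∎

Let $\mathbb T$ be the unit circle and put $N=2m+2$. We use coordinates
$$p=(p_1,\dots,p_N)=(c_0,\dots,c_m,\,1+s_1,\dots,1+s_m,\,1+r),\qquad \omega=(\omega_0,\dots,\omega_m)\in\mathbb T^{m+1}.$$
Let $p_*$ be the point where all $c_k=1$, all $s_k=0$ and $r=1$. Fix an integer $d$ exceeding the degrees of the $Q_j$. For $\eta\in[0,1]^3$, let $P_\eta\subseteq[1,2]^N$ be defined by the polynomial inequalities
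$$r\le(c_0-1)s_1\cdots s_m,\qquad (s_1\cdots s_m)^d\,Q_j(1/s_1,\dots,1/s_m,\eta)\ge0 .$$
Let $\Omega_p\subseteq\mathbb T^{m+1}$ be defined by
$$|s_k^2(\omega_k-1)-s_k(\omega_0-1)|^2\le|\omega_0-1|^4,\qquad k=1,\dots,m.$$
It contains $\mathbf 1=(1,\dots,1)$. The set
$$Y_\eta=\{(p,\omega)\mid p\in P_\eta,\ \omega\in\Omega_p\}$$
is compact.

Products and scalar powers of tuples are taken coordinatewise. Call $p$ *resonant* if $c^{i\theta}\in\Omega_p$ for all $\theta\in\mathbb R$.

**Lemma 2.2** *A point $p\in P_\eta$ with $r>0$ is resonant if and only if each $\nu_k=1/s_k$ is an integer and $c_k=c_0^{\nu_k}$.*

**Proof** Since $r>0$, we have $c_0>1$ and $s_k>0$. Write $c_k=c_0^{\tau_k}$. Resonance says that
$$|e^{i\tau_k\theta}-1-\nu_k(e^{i\theta}-1)|\le\nu_k^2\,|e^{i\theta}-1|^2\quad\text{for all }\theta,k.$$
Letting $\theta\to0$ gives $\tau_k=\nu_k$, and $\theta=2\pi$ gives $\tau_k\in\mathbb Z$. Conversely, if $\nu$ is a positive integer and $|\zeta|=1$, then $\zeta^\nu-1-\nu(\zeta-1)=(\zeta-1)\sum_{j=0}^{\nu-1}(\zeta^j-1)$ has modulus at most $\nu^2|\zeta-1|^2$. ∎

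Resonance can be detected by Laurent polynomials in $z=(z_0,\dots,z_m)$. Let $\mu_c$ be the image under $\theta\mapsto c^{i\theta}$ of the probability measure $d\theta/(2\cosh(\pi\theta/2))$. Part (1) below is the Poisson formula for a strip.

**Lemma 2.3** *Let $p\in[1,2]^N$.*

(1) *Every Laurent polynomial $\psi$ satisfies $\psi(\mathbf 1)=\frac12\int\big(\psi(c\omega)+\psi(c^{-1}\omega)\big)\,d\mu_c(\omega)$.*

(2) *If $p$ is not resonant, there are Laurent polynomials $\psi$ with $\psi(\mathbf 1)=1$ which are arbitrarily small on $c\,\Omega_p\cup c^{-1}\Omega_p$.*

**Proof** The Fourier transform of $d\theta/(2\cosh(\pi\theta/2))$ is $1/\cosh$. Hence
$$\int\omega^\alpha\,d\mu_c=\frac2{c^\alpha+c^{-\alpha}}\qquad(\alpha\in\mathbb Z^{m+1}),$$
in the usual notation for monomials. This gives (1).

Suppose the conclusion of (2) fails. Taking powers, we see that $|\psi(\mathbf 1)|$ never exceeds the maximum of $|\psi|$ on $c\,\Omega_p\cup c^{-1}\Omega_p$. By the Hahn–Banach and Riesz theorems there are measures $\mu_\pm$ on $\Omega_p$, of combined variation at most $1$, with
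$$\psi(\mathbf 1)=\int\psi(c\omega)\,d\mu_++\int\psi(c^{-1}\omega)\,d\mu_-.$$
Taking $\psi=1$ shows that they are positive. Add the equation for $z^\alpha$ to the conjugate of the equation for $z^{-\alpha}$. This yields $2=(c^\alpha+c^{-\alpha})\int\omega^\alpha\,d(\mu_++\mu_-)$, so $\mu_++\mu_-=\mu_c$. Every $c^{i\theta}$ is in the support of $\mu_c$, so $p$ is resonant. ∎

For a Laurent polynomial $\phi(p,z)$ write $\phi(p,\mathbf 1)=\sum_\alpha\phi_\alpha p^\alpha$. For a positive measure $\mu$ on $Y_\eta$ we use the seminorms
$$\|\phi\|^2=\sum_{\alpha\ne0}9^{|\alpha|}|\phi_\alpha|^2,\qquad |\phi|_\mu^2=\sum_\pm\int|\phi(p,c^{\pm1}\omega)|^2\,d\mu,$$
where $|\alpha|=\sum|\alpha_k|$.

**Proposition 2.4** *Let $\eta\in[0,1]^3$.*

(1) *If $\eta\notin G$, there is a polynomial $\chi(p)$ with $\chi(p_*)=1$ and the following property. For each $\delta>0$, some Laurent polynomial $\phi$ satisfies $\phi(p,\mathbf 1)=\chi(p)$ identically, and $|\phi(p,c^{\pm1}\omega)|<\delta$ on $Y_\eta$.*

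(2) *If $\eta\in G$, there are a probability measure $\mu$ on $Y_\eta$ and constants $C_\delta$ such that*
$$|\phi(p_*,\mathbf 1)|\le\delta\|\phi\|+C_\delta|\phi|_\mu$$
*for all $\delta>0$ and all Laurent polynomials $\phi$.*

**Proof** (1) Let $l_0$ bound $\nu_1$ over all positive integer solutions of the system in Lemma 2.1, and put
$$\chi=r\prod_{l=1}^{l_0}(1-ls_1).$$
Then $\chi(p_*)=1$, and $\chi$ vanishes at every resonant point of $P_\eta$ by Lemma 2.2.

For each $p\in P_\eta$ there is therefore a $\psi$ with $\psi(\mathbf 1)=1$ and $|\chi(p)\psi(c^{\pm1}\omega)|<\delta$ for $\omega\in\Omega_p$. Indeed, take $\psi=1$ if $p$ is resonant, and use Lemma 2.3(2) otherwise. Since $Y_\eta$ is compact, the same $\psi$ works on a neighbourhood of $p$ in $P_\eta$.

Choose finitely many $\psi_k$ whose neighbourhoods cover $P_\eta$, and a subordinate continuous partition of unity. Approximate the partition uniformly by polynomials $b_k(p)$, adjusting one of them so that $\sum b_k=1$ identically. For close enough approximations, $\phi=\chi\sum b_k\psi_k$ is as required.

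(2) We first show that a function $\varphi$, holomorphic on $\{1/3<|p_k|<3\}$ and constant on the resonant points of $P_\eta$, takes the same value at $p_*$.

Take a positive integer solution $\nu$ of the system. Put $s_k=1/\nu_k$ and $c_k=c_0^{\nu_k}$, with $c_0>1$ close to $1$. For all small $r>0$ this is a resonant point of $P_\eta$. By analyticity in $r$, $\varphi$ has the given value also at $r=1$. As $\eta\in G$, we can let all $\nu_k\to\infty$ and all $c_k\to1$. The points with $r=1$ then tend to $p_*$, which proves the claim.

Let $p^{(1)},p^{(2)},\dots$ be dense among the resonant points of $P_\eta$, and put $\mu=\sum_l2^{-l}\delta_{p^{(l)}}\otimes\mu_{c^{(l)}}$. This is a probability measure on $Y_\eta$. By Lemma 2.3(1),
$$|\phi(p^{(l)},\mathbf 1)|^2\le2^l|\phi|_\mu^2 .$$

The series $\varphi=\sum_{\alpha\ne0}\varphi_\alpha p^\alpha$ with $\|\varphi\|<\infty$ form a Hilbert space of holomorphic functions on $\{1/3<|p_k|<3\}$, with continuous point evaluations. By the claim, the functional $\varphi(p_*)-\varphi(p^{(1)})$ lies in the closed span of the functionals $\varphi(p^{(l)})-\varphi(p^{(1)})$. Approximate it within $\delta$ by a finite combination of these. All these functionals ignore constant terms, so the resulting inequality applies to $\phi(p,\mathbf 1)$. Together with the last display it gives (2). ∎

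## 3 The Preordering

Let $\mathcal C=\mathbb C[y,u^{\pm1},p^{\pm1},z^{\pm1}]$, where $y=(y_1,y_2,y_3)$ and $u$ is one more variable. We define finitely many real algebras $R_\kappa$, with surjective homomorphisms $\pi_\kappa\colon\mathcal C\to R_\kappa\otimes\mathbb C$ fixing $y$:

| $\kappa$ | $R_\kappa$ | image of $(u,p,z)$ |
|---|---|---|
| $*$ | $\mathbb R[y]$ | $(1,\ p_*,\ \mathbf 1)$ |
| $+,\ -$ | $\mathbb R[y,u^{\pm1},p^{\pm1}]\otimes\mathbb R[\mathbb T^{m+1}]$ | $(u,\ p,\ c\omega)$, resp. $(u,\ p,\ c^{-1}\omega)$ |
| $\rho\in\{1,-1\}^N$ | $\mathbb R[y]\otimes\mathbb R[\mathbb T^{N+1}]$ | $(\zeta_0/2,\ (3^{\rho_k}\zeta_k)_{k=1}^N,\ \mathbf 1)$ |

Here $\mathbb R[\mathbb T^k]$ is the ring of real trigonometric polynomials, and $\omega,\zeta$ are the complex coordinates on the tori.

Put $B=\prod_\kappa R_\kappa[t]$, with idempotents $1_\kappa$, and let $w=1+t^2$. Define
$$A=\{a\in B\mid\text{there is }H\in\mathcal C\text{ with }a_\kappa|_{t=i}=\pi_\kappa H\text{ for all }\kappa\}.$$
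This subalgebra contains $y$, $t$ and $wB$. Since each $\pi_\kappa$ is onto, $B=\sum_\kappa A1_\kappa$. Hence $A$ is finitely generated, by the Artin–Tate lemma [1, Proposition 7.8]. The construction can be made over $\mathbb Q$ and $\mathbb Q(i)$, and it commutes with extension of scalars. So $A$ has a presentation with rational coefficients.

Let $g_1,\dots,g_J$ be the rational polynomials in $(y,p,\operatorname{Re}\omega,\operatorname{Im}\omega)$ whose non-negativity defines $Y_y$. Regard them as elements of $B$ which vanish outside the factors $\pm$. Let $T$ be the preordering of $A$ generated by
$$wg_1,\dots,wg_J,\qquad y_k,\ 1-y_k\quad(k=1,2,3).$$
A state of $T$ *lies over* $\eta$ if it vanishes on the ideal of $A$ generated by the $y_k-\eta_k$. Our test element is
$$F=(1+w1_*)^2\in A.$$
Since $(w1_*)^2=w\cdot w1_*$, we have $w1_*\ge0$, and so $F\ge1$, at every real point of $A$.

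The next lemma uses the classical device of rapidly increasing moments; compare [3].

**Lemma 3.1** *Let $Q$ be a positive semidefinite quadratic form on $\mathbb R[t]$ or on $\mathbb R[t^{\pm1}]$. There is a linear functional $\ell$ with $\ell(a^2)\ge Q(a)$ for all $a$. If $Q$ vanishes on $1,t,\dots,t^k$, then $\ell$ can be chosen arbitrarily small on $1,t,\dots,t^{2k}$.*

**Proof** List the monomials as $b_0=1,b_1,\dots$ so that the exponents in each initial segment form an interval. In the second case begin with $1,\dots,t^k$, and let $\ell$ be a small positive multiple of $\int_0^1$ on their products.

Suppose $\ell(a^2)-Q(a)$ is positive definite on the span of $b_0,\dots,b_{j-1}$. The monomial $b_j^2$ is not any other product of two of $b_0,\dots,b_j$. Set $\ell=0$ on the other new products and take $\ell(b_j^2)$ large. The form is then positive definite on the span of $b_0,\dots,b_j$. ∎

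**Theorem 3.2** *Let $\eta\in[0,1]^3$.*

(1) *If $\eta\notin G$, then $L(F)\ge1$ for every state $L$ of $T$ lying over $\eta$.*

(2) *If $\eta\in G$, the infimum of $L(F)$ over these states is $0$.*

**Proof** (1) It suffices to prove $L(w1_*)\ge0$. For $H\in\mathcal C$ write $(\pi_\kappa H)_\kappa=H'+iH''$ with $H',H''\in\prod R_\kappa$, and put $|H|^2=H'^2+H''^2$. Then
$$w|H|^2=(H'+tH'')^2+(H''-tH')^2 .$$
The two elements being squared lie in $A$, since at $t=i$ they come from $H$ and $-iH$. Thus $L(w|H|^2)\ge0$.

Define $L_1(b)=L(w^{J+2}b)$ for $b\in B$. Since $w^J-1$ is a sum of squares in $A$, the Cauchy–Schwarz inequality gives $L(wb)^2\le L(w^2b^2)\le L_1(b^2)$. Apply this with $b=(1-1_*)|H|^2$. If $\pi_*H=1$ we obtain
$$L(w1_*)\ge-\Big(\sum_{\kappa\ne*}L_1(1_\kappa|H|^4)\Big)^{1/2}.\tag{3.1}$$

Take $H=u^j\phi$, with $\chi$ and $\phi$ as in Proposition 2.4(1). The term for $\kappa=\rho$ equals $16^{-j}L_1(1_\rho|\chi|^4)$. It does not depend on $\delta$, and it tends to $0$ as $j\to\infty$.

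For fixed $j$, consider the functional $b\mapsto L_1(1_\pm u^{4j}b)$ on $\mathbb R[y,p^{\pm1}]\otimes\mathbb R[\mathbb T^{m+1}]$. It vanishes on the ideal generated by the $y_k-\eta_k$. It is non-negative on the preordering generated by the $g_k$, because for $E\subseteq\{1,\dots,J\}$,
$$w^{J+2}1_\pm u^{4j}b^2\prod_{k\in E}g_k=w^{J-|E|}\,(w1_\pm u^{2j}b)^2\prod_{k\in E}wg_k\in T .$$
By Theorem 1.3(1) it is given by a positive measure on $Y_\eta$. So the terms for $\kappa=\pm$ in (3.1) are at most $\delta^4L_1(1_\pm u^{4j})$. Let $\delta\to0$ and then $j\to\infty$.

(2) Set $y=\eta$ throughout, and take $\mu$ from Proposition 2.4(2). For $H=\sum_jH_j(p,z)u^j$ put
$$I(H)=\sum_\rho\int_{\mathbb T^{N+1}}(\operatorname{Im}\pi_\rho H)^2,$$
using the Haar probability measure. We first find positive constants $\gamma_j$, $j\in\mathbb Z$, such that
$$(\operatorname{Im}\pi_*H)^2\le\gamma_0I(H)+\sum_{j\ne0}\gamma_j|H_j|_\mu^2\quad\text{for all }H.\tag{3.2}$$

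Write $H_j(p,\mathbf 1)=\sum H_{j\alpha}p^\alpha$. The Fourier coefficients of $2i\operatorname{Im}\pi_\rho H$ are
$$\Gamma^\rho_{j\alpha}=2^{-j}3^{\langle\rho,\alpha\rangle}H_{j\alpha}-2^{j}3^{-\langle\rho,\alpha\rangle}\overline{H_{-j,-\alpha}} .$$
Given $\alpha\ne0$, choose $\rho$ with $\langle\rho,\alpha\rangle=|\alpha|$. Then
$$\Gamma^\rho_{j\alpha}-9^{-|\alpha|}\Gamma^{-\rho}_{j\alpha}=(1-81^{-|\alpha|})\,2^{-j}3^{|\alpha|}H_{j\alpha}.$$
Also $\Gamma^\rho_{00}=2i\operatorname{Im}H_{00}$. By Parseval's identity,
$$(\operatorname{Im}H_{00})^2+\sum_j4^{-j}\|H_j\|^2\le\mathrm{const}\cdot I(H).$$

Now $\pi_*H=\sum_jH_j(p_*,\mathbf 1)$. The imaginary part of the term $j=0$ has modulus at most $|\operatorname{Im}H_{00}|+\mathrm{const}\cdot\|H_0\|$. For $j\ne0$, Proposition 2.4(2) with $\delta=2^{-j-|j|}$ gives constants $C'_j$ such that
$$|H_j(p_*,\mathbf 1)|\le2^{-|j|}\big(2^{-j}\|H_j\|+C'_j|H_j|_\mu\big).$$
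Summing and using the Cauchy–Schwarz inequality proves (3.2).

Next, Lemma 3.1 provides functionals $\ell_1,\ell_2$ on $\mathbb R[t]$ and $\ell_3$ on $\mathbb R[u^{\pm1}]$ with
$$\ell_1(a^2)\ge\gamma_0(\operatorname{Im}a(i))^2,\qquad \ell_2(a^2)\ge|a(i)|^2,\qquad \ell_3\Big(\big(\sum a_ju^j\big)^2\Big)\ge\sum_{j\ne0}\gamma_ja_j^2 .$$
Keeping $\ell_2$ fixed, we can make $\ell_1(1)$ and $\ell_3(1)$ arbitrarily small. Tensor products preserve inequalities between positive semidefinite forms. Hence
$$(\ell_2\otimes\ell_3)\Big(\big(\sum a_j(t)u^j\big)^2\Big)\ge\sum_{j\ne0}\gamma_j|a_j(i)|^2 .$$
For $a\in A$ define
$$\Lambda_1(a)=\sum_\rho\int_{\mathbb T^{N+1}}\ell_1(a_\rho)+\sum_\pm\int(\ell_2\otimes\ell_3)(a_\pm)\,d\mu .$$
By (3.2) and the definition of $A$, we have $\Lambda_1(a^2)\ge(\operatorname{Im}a_*(i))^2$. Moreover $\Lambda_1(F)=\Lambda_1(1)$, which can be made arbitrarily small.

The linear form $\lambda(a)=\operatorname{Im}a(i\sqrt2)-\sqrt2\operatorname{Im}a(i)$ on $\mathbb R[t]$ vanishes on $1,t,t^2$. Choose $\ell_4$ with $\ell_4(a^2)\ge2\lambda(a)^2$, arbitrarily small on $1,\dots,t^4$. Put
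$$\Lambda(a)=\operatorname{Re}a_*(i\sqrt2)+\ell_4(a_*)+4\Lambda_1(a).$$
Then $\Lambda(a^2)\ge0$ for $a\in A$, since
$$-\operatorname{Re}\big(a_*(i\sqrt2)^2\big)\le(\operatorname{Im}a_*(i\sqrt2))^2\le2\lambda(a_*)^2+4(\operatorname{Im}a_*(i))^2 .$$

The generators $y_k$ and $1-y_k$ of $T$ act as non-negative scalars. A product of a square and of generators which involves some $wg_k$ vanishes outside the factors $\pm$. At each point of $Y_\eta$ it is a sum of squares in $\mathbb R[t,u^{\pm1}]$. Therefore $\Lambda(T)\ge0$.

Finally, $F_*=(2+t^2)^2$ vanishes at $i\sqrt2$. So $\Lambda(F)$ can be made arbitrarily close to $0$, with $\Lambda(1)$ close to $1$. Take $L=\Lambda/\Lambda(1)$. Since $F$ is a square, the infimum is $0$. ∎

## 4 Realization of the Values

We attach a closed rational interval $I_\sigma$ to each finite sequence $\sigma$ of natural numbers. Let $I_\varnothing=[0,1]$, and let $I_{\sigma j}$ be the image of $[2^{-2j-1},2^{-2j}]$ under the increasing affine map of $[0,1]$ onto $I_\sigma$. Two of these intervals meet only if one sequence extends the other.

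**Proof of Theorem 1.2(1)** *Choice of the list.* Enumerate the $\Sigma^1_1$ subsets of $\mathbb Q\cap[0,1]$ as $D_1,D_2,\dots$ in such a way that
$$\Delta=\{(\lambda,1/e)\mid e\ge1,\ \lambda\in D_e\}$$
is $\Sigma^1_1$. Let $d_0,d_1,\dots$ be a computable enumeration of the rational points of $[0,1]^2$. By Kleene's normal form, there is a recursive tree of finite sequences which has an infinite branch beginning with $k$ exactly when $d_k\in\Delta$.

For each node $\sigma$ of length $l\ge1$ with first entry $k$, list the box
$$\{\eta\in[0,1]^3\mid \|(\eta_1,\eta_2)-d_k\|_\infty\le1/l,\ \eta_3\in I_\sigma\}$$
with label $l$. The nodes whose boxes contain a given point form a chain, and the boxes along an infinite branch have a common point. So the projection of $G$ to the first two coordinates is $\Delta$. Form $A$ and $T$ for this list.

*The objective.* Let $\beta$ be a lower $\Pi^1_1$ number. Adding a rational constant, we may assume $0<\beta<1$. Choose $e$ with $D_e=\mathbb Q\cap[\beta,1]$, and put
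$$f_e=y_1+F+(e+1)^2(ey_2-1)^2\in A.$$
By Theorem 1.3(2), in minimizing $L(f_e)$ we need only consider states lying over points $\eta\in[0,1]^3$. If $\eta\notin G$, then $L(f_e)\ge1$ by Theorem 3.2(1). If $\eta\in G$ and $\eta_2\ne1/e$, the last summand is at least $1$. If $\eta\in G$ and $\eta_2=1/e$, the infimum is $\eta_1$ by Theorem 3.2(2). Hence
$$\inf\{L(f_e)\mid L\text{ a state of }T\}=\inf D_e=\beta.\tag{4.1}$$

*Passage to one inequality.* Let $A'$ be obtained from $A$ by formally adjoining a square root of each generator of $T$. It is a free $A$-module on the square-free products of these roots. Taking the coefficient of $1$ is an $A$-linear map $A'\to A$ which sends squares into $T$. Also $T\subseteq\sum A'^2$. So the states of $T$ are exactly the restrictions of the states of $\sum A'^2$.

Using the rational structure of $A'$, write $A'=\mathbb R[\underline x]/(h_1,\dots,h_k)$ with rational $h_j$. Put
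$$h=\sum h_j^2,\qquad q=1+\|\underline x\|^2,\qquad g=1-qh,\qquad S=\{g\}.$$
None of this depends on $\beta$. Evaluation of the factor $*$ at $y=0$, $t=0$ extends to a real point of $A'$. There $g=1$, so $K_S$ has non-empty interior.

In $A'$ the element $f_e$ is a sum of three squares of rational elements. Lift it to a sum of squares $\tilde f\in\mathbb Q[\underline x]$. We have $\tilde f\ge1$ wherever $h=0$, so $1/h$ is continuous on the closed semialgebraic set $\{\tilde f\le\beta\}$. By [2, Proposition 2.6.2], $1/h\le bq^b$ on this set for some positive integer $b$. The rational polynomial
$$f=\tilde f+bq^bh$$
also lifts $f_e$, and $f\ge\beta$ on $\mathbb R^n$. It is a sum of squares, so $f^{\rm sos}\ge0$.

Now $M_S$ is a preordering, and $0\le h\le1/q$ on $K_S$. By Theorem 1.3(2), to compute $\bar f^{\rm sos}$ it suffices to consider states vanishing on an ideal $(h-\lambda)$.

If $\lambda\ne0$, the set $K_S\cap\{h=\lambda\}$ is compact, and Theorem 1.3(1) gives $L(f)\ge\beta$. If $\lambda=0$, then $L(h_j^2)=0$ for all $j$, so $L$ vanishes on $(h_1,\dots,h_k)$ by the Cauchy–Schwarz inequality. Since $g=1$ in $A'$, these states are precisely those of $\sum A'^2$. By (4.1), $\bar f^{\rm sos}=\beta$. ∎

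Part (2) of Theorem 1.2 follows from part (1) and the next proposition. Finiteness of $f^{\rm sos}$ is preserved because $M_S\subseteq M_{S'}$ and $K_{S'}\neq\varnothing$. As in [5, Example 4.6], the proof plays constraints of odd and even degree against each other.

**Proposition 4.1** *Let $S\subseteq\mathbb R[\underline x]$ be finite, let $v_1,v_2$ be new variables, and for an integer $R>0$ put*
$$S'=S\cup\{v_2-v_1,\ \ v_2+v_1,\ \ R+v_1^2-2v_2^2-\|\underline x\|^2\}.$$
*Then $K_{S'}$ is stably compact, and every $f\in\mathbb R[\underline x]$ has the same bound $\bar f^{\rm sos}$ for $S'$ as for $S$. If $K_S$ has non-empty interior, so does $K_{S'}$ for large $R$.*

**Proof** At a non-zero point where both linear forms are non-negative, we have $|v_1|\le v_2$. Hence $v_1^2-2v_2^2-\|\underline x\|^2\le-v_2^2-\|\underline x\|^2<0$. This proves stable compactness. The last assertion is clear. It remains to extend each state $L$ of $M_S$ to a state of $M_{S'}$.

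We first construct a state $L_0$ of the quadratic module in $\mathbb R[v_1,v_2]$ generated by $v_2\pm v_1$ and $v_1^2-2v_2^2-1$. On forms of degree $d$, let $L_0$ be $C_d$ times integration over a short arc of the unit circle. The arc is centred at $(1,0)$ for even $d$ and at $(0,1)$ for odd $d$. Choose $C_0$ so that $L_0(1)=1$.

Let $\gamma$ be $1$ or one of the three generators, and suppose $d=\deg\gamma+2k>0$. On polynomials $a$ of degree at most $k$, the part of $L_0(\gamma a^2)$ involving $C_d$ is $C_d$ times a positive definite form in the degree $k$ component of $a$. This is because the leading form of $\gamma$ is positive on the relevant arc. Inductively, $L_0(\gamma a^2)$ is positive definite on polynomials of degree less than $k$. For large $C_d$ it is therefore positive definite in degree at most $k$, for each such $\gamma$. This constructs $L_0$.

With $q=1+\|\underline x\|^2$, define
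$$L'(a)=(L\otimes L_0)\big(a(\underline x,qv_1,qv_2)\big).$$
This extends $L$. Tensor products of positive semidefinite forms are positive semidefinite, so $L\otimes L_0$ is non-negative on the quadratic module generated by $S$, $v_2\pm v_1$ and $v_1^2-2v_2^2-1$. The substitution sends the three new members of $S'$ to
$$q(v_2\pm v_1)\quad\text{and}\quad q^2(v_1^2-2v_2^2-1)+(R+q^2-\|\underline x\|^2).$$
These lie in that module, so $L'$ is a state of $M_{S'}$. ∎

## 5 Sequential Closures

For a quadratic module $M\subseteq\mathbb R[\underline x]$, let $M^{(0)}=M$, let $M^{(\alpha+1)}$ be the sequential closure of $M^{(\alpha)}$, and take unions at limit ordinals. This sequence terminates at $\overline M$ [4, Section 1].

Keep the notation $q=1+\|\underline x\|^2$. For each polynomial $a$, the polynomial $Cq^k-a$ is a sum of squares for suitable $C,k$. So [4, Corollary 1.2] gives
$$f\in M^{(\alpha+1)}\iff\exists k\ \forall j\ge1:\ f+q^k/j\in M^{(\alpha)}.\tag{5.1}$$
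Let $\omega_1^{\rm CK}$ denote the least non-recursive ordinal.

**Theorem 5.1**

(1) *If $S$ is rational, every rational polynomial in $\overline{M_S}$ lies in $M_S^{(\alpha)}$ for some $\alpha<\omega_1^{\rm CK}$.*

(2) *For either set $S$ of Theorem 1.2, there is a rational $f$ such that*
$$\sup\{\lambda\mid f-\lambda\in M_S^{(\alpha)}\}<\bar f^{\rm sos}\quad\text{for all }\alpha<\omega_1^{\rm CK}.$$

(3) *There is an $n$ such that, for every countable ordinal $\alpha$, some finitely generated preordering $M\subseteq\mathbb R[x_1,\dots,x_n]$ has $M^{(\alpha)}\ne\overline M$.*

**Proof** For rational $S$, the set $M_S\cap\mathbb Q[\underline x]$ is recursively enumerable, by Tarski's theorem applied in each degree. By (5.1), the sets $M_S^{(\alpha)}\cap\mathbb Q[\underline x]$ are obtained from it by iterating a monotone arithmetical operator. Such an iteration is stationary from $\omega_1^{\rm CK}$ on, and its earlier stages are hyperarithmetical [12] [15]. This proves (1).

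For (2), let $\mathcal O\subseteq\mathbb N$ be $\Pi^1_1$ but not hyperarithmetical, and put $\beta=\sum_{k\in\mathcal O}4^{-k}$. A rational lies below $\beta$ if and only if it lies below some finite subsum, so $\beta$ is a lower $\Pi^1_1$ number. Its cut computes $\mathcal O$, and so is not hyperarithmetical. Choose $f$ with $\bar f^{\rm sos}=\beta$. If the supremum in (2) were equal to $\beta$ for some $\alpha<\omega_1^{\rm CK}$, the cut would be hyperarithmetical.

For (3) we use a different list. Take a recursive tree of pairs $(\sigma,\tau)$ of sequences of equal length whose set of branches has a non-Borel first projection. Such a tree is given by the normal form of a universal analytic set. List the boxes $I_\sigma\times I_\tau\times[0,1]$ of the non-empty nodes, labelled by their lengths. The projection $Z$ of $G$ to the first coordinate is the image of a non-Borel subset of $\mathbb N^{\mathbb N}$ under a continuous injection $\mathbb N^{\mathbb N}\to[0,1]$. So $Z$ is not Borel.

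Form $A'$ and $h$ for this list as in Section 4. Lift $y_1$ and $F$ to rational polynomials, keeping their names. For $\xi\in[0,1]$, let $M_\xi$ be the preordering generated by $-h$ and $\pm(y_1-\xi)$. Its states factor through $A'$, and their restrictions to $A$ are exactly the states of $T+(y_1-\xi)$. By Theorems 1.3(2) and 3.2,
$$F-1\in\overline{M_\xi}\iff\xi\notin Z.$$

For each rational polynomial $a$, the set $\{\xi\mid a\in M_\xi\}$ is a countable union of semialgebraic sets. By (5.1) and induction, $\{\xi\mid a\in M_\xi^{(\alpha)}\}$ is Borel for every countable $\alpha$. If $M_\xi^{(\alpha)}=\overline{M_\xi}$ held for all $\xi$, then $Z$ would be Borel. ∎

**Conclusions 5.2** (1) Every real number with a hyperarithmetical cut is a value of $\bar f^{\rm sos}$ for rational data. The number $\sum_{k\in\mathcal O}4^{-k}$ is also a value. Its negative is not, by Proposition 1.1.

(2) The limit of a computable sequence has an arithmetical cut. So no effectively generated sequence of semidefinite programs with rational data, monotone or not, can have values converging to $\bar f^{\rm sos}$ in general.

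(3) In [7, Conclusions 5.5(3)] it is asked when the reduction to a ball is needed. For the set $S$ of Theorem 1.2(2), every polynomial is stably bounded from below on $K_S$. Adding a redundant ball constraint makes the three bounds equal, and algebraic for rational $f$. Without it, the middle bound takes every value permitted by Proposition 1.1.

(4) The number of variables comes from a universal Diophantine equation, and we have not estimated it. For compact $K_S$ and $|S|\le2$, the three bounds coincide [5] [7]. We leave open whether three constraints suffice in Theorem 1.2(2).
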